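# Non-Convex Distributed Forms of Coupling Constraints Can Be Smaller than All Convex Ones

Claude

*Autonomous unpublished manuscript*

**Abstract:** A coupling constraint $\sum_t g^t(x^t)=0$ with $m$ components is usually brought to distributed form by adding communication variables that enter linearly. We ask how few such variables suffice when $k$ agents take part in the constraint and the others act as relays. The local constraints may be arbitrary semialgebraic sets, chosen independently of the functions $g^t$. We show that: (i) on some networks, a form with one quadratic equation per agent has fewer variables than every convex form and every smooth semialgebraic form that satisfies a standard constraint qualification; (ii) as $m\to\infty$, the supremum of this gain over all networks is exactly $12/11$ for $k=3$, and lies between $6(k-1)/(5k-4)$ and $2-2/k$ for larger $k$; (iii) if the coupling is given by a general linear subspace, then for almost every subspace the gain is at most $2$, and this constant cannot be lowered. The results concern the size of a reformulation, not the running time of an algorithm.

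**Keywords:** distributed optimization; coupling constraints; non-convex reformulation; Steiner tree; multiway cut

**MSC:** 68W15; 90C26; 90C35

## 1. Introduction

Power balances, shared capacities and budgets tie together the decisions of agents that cannot communicate directly. Before a distributed method can handle such a constraint, it has to be replaced by constraints that each agent can check with its neighbors. The replacement introduces auxiliary variables, and their number determines how much data is exchanged whenever the constraints are evaluated.

Khamisov, Khamisov, Ganchev and Semenkin [1] replace $\sum_i g^i(x^i)=0$ by the system $\tilde g(x)+\tilde Ly=0$, where $\tilde L$ is built from the graph Laplacian. Their optimization problem may be non-convex, but the communication variables $y$ enter linearly. This suggests a question: if non-convexity is admitted anyway, can a non-convex *transformation* use fewer communication variables?

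We show that it cannot when every agent takes part in the constraint. When some agents only relay information, it can, even if the original problem is a linear program. For three participants we find the largest possible gain.

### 1.1. Related Work

For constraints that involve only some of the agents, the usual economy is to keep the auxiliary variables on a Steiner tree [2,3]. Linear network coding can improve on trees. For multicast, its cost is the value of the bidirected cut relaxation of the Steiner tree problem [4,5], and sums are dual to multicast [6]. Linear distributed forms are the normal realizations of coding theory [7]. The linear part of our Theorem 1 restates these ideas, using the formulations of the relaxation from [8,9]. It gives the benchmark that we then beat.

The closest results on non-linear schemes concern *equality* of all inputs. Alon, Efremenko and Sudakov [10] use Behrend's construction [11] to test equality on a cycle with about half the bits required by linear protocols. Vrana and Christandl [12], extending an argument of Strassen, use sums of squares for a related tensor problem. Our Lemma 4 is a real version of the device in [10], and the sharpness example in Theorem 4 is theirs in the same sense. For a zero sum, this device gives nothing when all agents participate (Corollary 2). We apply it among the relays, inside a linear scheme. We know of no earlier non-linear gain for the zero-sum constraint, and of no earlier result like the doubling bound of Theorem 4.

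Our networks and weights are adapted from integrality-gap instances for multiway cut [13–16]. Vicari [17] obtained the same ratio $6(k-1)/(5k-4)$ for Steiner tree relaxations on related lattices. Our upper bound for $k=3$ uses the rounding theorem of [14,15]. We claim no new integrality gap.

### 1.2. Contribution

Consider the zero-sum constraint with $k$ participants. Let $\beta$ be the least number of communication variables per scalar constraint for convex forms, and $\nu$ the same quantity for semialgebraic forms, both as $m\to\infty$. We prove the following.

1. The number $\beta$ is the value of the bidirected cut relaxation. Non-convex forms that are regular in the sense of Section 2 do no better.
2. On explicit networks, quadratic forms give $\nu<\beta$. Six agents and twelve constraints already suffice for a strict saving.
3. The supremum $\gamma_k$ of $\beta/\nu$ over all networks satisfies
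$$\gamma_3=\frac{12}{11},\qquad \frac{6(k-1)}{5k-4}\le\gamma_k\le 2-\frac2k\quad(k\ge3).$$
4. For almost every coupling subspace, any semialgebraic form can be replaced by a linear form with twice as many variables on each edge. The factor $2$ is optimal.

### 1.3. Paper Organization

Section 2 defines distributed forms. Section 3 treats convex and regular forms. Section 4 constructs smaller non-convex forms, and Section 5 bounds their gain. Section 6 deals with general coupling subspaces, and Section 7 concludes.

### 1.4. Notations

The unit vectors are $\mathbf e_t$, and $[P]$ equals $1$ if $P$ holds and $0$ otherwise. A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. We use the following standard facts [18].

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map is analytic outside a set of smaller dimension, and it does not increase dimension.
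- For a nonempty semialgebraic set $S$, the set $\overline S\setminus S$ has smaller dimension than $S$.
- In a semialgebraic family of functions of one variable, the number of intervals of continuity and monotonicity is uniformly bounded.

## 2. Problem Statement

Let $\Gamma=(\mathcal V,\mathcal E)$ be a connected graph on $N$ agents. Agent $i$ owns a variable $x^i$, a cost $f^i$ and a function $g^i$ with values in $\mathbb R^{m_i}$. For a linear subspace $X\subset\prod_i\mathbb R^{m_i}$, consider the problem

$$\min_x\ \sum_i f^i(x^i)\quad\text{subject to}\quad \big(g^1(x^1),\dots,g^N(x^N)\big)\in X. \tag{1}$$

Our main case is the *zero-sum constraint*. Here a set $T\subset\mathcal V$ of $k\ge2$ *participants* has $m_t=m$, the remaining agents are *relays* with $m_i=0$, and

$$X=\Big\{u:\ \sum_{t\in T}u^t=0\Big\}. \tag{2}$$

**Definition 1.** Let each edge $e$ carry a vector $y^e\in\mathbb R^{d_e}$, and write $z^i=(u^i,(y^e)_{e\ni i})$. A *distributed form* of $X$ with *widths* $d_e$ is a family of sets $Z_i$ such that

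$$u\in X\iff \text{there is } y \text{ with } z^i\in Z_i \text{ for all } i. \tag{3}$$

Its *size* is $\sum_e d_e$. The form is *linear*, *convex* or *semialgebraic* if all $Z_i$ are linear subspaces, convex sets or semialgebraic sets, respectively.

Substituting $u^i=g^i(x^i)$ turns (1) into an equivalent problem with local constraints. The sets $Z_i$ do not depend on $f$ or $g$, so these functions remain private. Variables used by one agent only are free of charge, since they can be projected out.

In the form of [1], the agents use only the differences of their communication variables along edges. Taking these differences as $y^e$ on a spanning tree gives a linear form of size $(N-1)m$.

**Definition 2.** Let each $Z_i$ be described by finitely many equalities and non-strict inequalities, with semialgebraic $C^1$ functions of $z^i$ and of private variables $w^i$. A feasible point $(u,y,w)$ is *qualified* if every solution $(\dot u,\dot y,\dot w)$ of the linearized constraints has $\dot u\in X$. The form is *regular* if every $u$ in some nonempty relatively open subset of $X$ extends to a qualified point.

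The linear independence and Mangasarian–Fromovitz constraint qualifications imply that a point is qualified, because they make every linearized direction tangent to the feasible set. The first of them is assumed for Newton's method in [1, Corollary 2]. Linear forms are both convex and regular.

For the constraint (2), let $\nu(m)$ be the least size of a semialgebraic form. Forms for separate groups of constraints can be combined, so $\nu(m)$ is subadditive. Hence the limit

$$\nu=\lim_{m\to\infty}\nu(m)/m$$

exists.

## 3. Convex and Regular Forms

Let us first reduce both classes to the linear one.

**Lemma 1.** *If a subspace $X$ has a convex or a regular form, then it has a linear form with the same widths.*

**Proof.** Let the form be convex. Take a point $z_0$ in the relative interior of the convex set $Z$ of all feasible pairs $(u,y)$. Let $L$ be the span of $Z-z_0$, and let $L_i$ be its image under $z\mapsto z^i$. The point $z_0^i$ lies in the relative interior of the image of $Z$, and this image is contained in $Z_i$. If $\dot z^i\in L_i$ for all $i$, then $z_0+\varepsilon\dot z$ is therefore feasible for small $\varepsilon$, which gives $\dot u\in X$. Conversely, $L$ projects onto $X$. Thus the $L_i$ are a linear form.

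Let the form be regular. The qualified points form a semialgebraic set, so they admit a selection $u\mapsto(y(u),w(u))$ that is differentiable near some $u_0\in X$. At the selected point over $u_0$, set the differentials of all equalities and all active inequalities to zero. Every solution of this linear system has $\dot u\in X$.

Conversely, the derivative of the selection in any direction $\dot u\in X$ solves the system, since along the selection every active constraint function has a local extremum at $u_0$. Each equation belongs to one agent, and eliminating the $\dot w^i$ gives a linear form. $\square$

For the rest of this section and in Sections 4 and 5, $X$ is given by (2).

Let $\mathcal H$ be a finite family of subsets of $\mathcal V$, called *blocks*, with weights $q_h\ge0$. Repeated blocks are allowed. A *splitting* $\sigma$ divides each weight $q_h$ into nonnegative amounts given to the vertices of $h$. We write $\sigma(v)$ for the total amount given to $v$. The weights are *$m$-balanced* if there are splittings $\sigma_t$, $t\in T$, and a function $r$ on $\mathcal V$ such that

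$$\sigma_t(v)=r(v)-m\,[v=t]\qquad\text{for all } t\in T,\ v\in\mathcal V. \tag{4}$$

Taking the edges as blocks, define

$$\beta=\min\Big\{\sum_{e\in\mathcal E} d_e:\ d\text{ is 1-balanced}\Big\}.$$

This is the bidirected cut relaxation with unit costs [8,9]. Unit weights on a tree containing $T$ are 1-balanced: $\sigma_t$ gives each edge to its endpoint farther from $t$.

**Lemma 2.** *Let (4) hold with integer weights and integer splittings. Then there is a linear system in unknowns $w^h\in\mathbb R^{q_h}$ that is solvable if and only if $\sum_tu^t=0$. Its solution is unique, and each equation involves only $u^v$ and the $w^h$ with $h\ni v$, for a single agent $v$.*

**Proof.** Put $Q=\sum_hq_h$. By (4), $\sum_vr(v)=Q+m$, and $r(t)\ge m$ for $t\in T$. Let $C$ be a matrix with $r(v)$ rows for each agent $v$ and $q_h$ columns for each block $h$. Its entries are free if $v\in h$ and zero otherwise.

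Mark $m$ rows of each participant, and let $C_t$ be $C$ without the marked rows of $t$. The splitting $\sigma_t$ matches the columns of $C_t$ with its rows through free entries, so $\det C_t$ is a nonzero polynomial. Choose the entries so that all $C_t$ are invertible.

Then $C$ is injective, and its range is the kernel of an $m\times(Q+m)$ matrix $\Lambda$ of rank $m$. Let $\Lambda_t$ consist of the columns of $\Lambda$ that correspond to the marked rows of $t$. If $\lambda^\top\Lambda_t=0$, then $\lambda^\top\Lambda$ is a linear relation among the rows of $C_t$, so $\lambda=0$. Hence $\Lambda_t$ is invertible.

Let $b(u)$ contain $\Lambda_t^{-1}u^t$ in the marked rows of each $t$, and zeros elsewhere. The system $Cw=b(u)$ is solvable if and only if $\Lambda b(u)=\sum_tu^t$ vanishes. $\square$

**Theorem 1.** *Every convex or regular form of the zero-sum constraint has size at least $\beta m$. For all $m$ divisible by some integer depending on $\Gamma$ and $T$, there is a linear form of size $\beta m$.*

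**Proof.** The second statement follows from Lemma 2, applied to an integer multiple of a rational optimal solution.

For the first, Lemma 1 allows us to start from a linear form $\sum_tB_tu^t+Cy=0$ in which every row belongs to one agent. If $Cy=0$ has a nonzero solution, a coordinate in its support can be fixed at zero without affecting (3). So we may assume that $C$ is injective, with $Q$ columns. We may also assume that the rows of the system are independent. The solution space then has dimension $(k-1)m$, so there are $Q+m$ rows.

For each $t$, the square matrix $(B_t\ \ C)$ is injective, because a vector of $X$ supported on one participant is zero. A nonzero term of its determinant matches the coordinates of $u^t$ with rows of $t$, and each coordinate of $y^e$ with a row of an endpoint of $e$. This gives (4), where $r(v)$ is the number of rows of $v$. Hence $Q\ge\beta m$. $\square$

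**Corollary 1.** *Suppose that a form described by semialgebraic $C^1$ constraints has size less than $\beta m$. Then, for almost every $u\in X$, no feasible point over $u$ is qualified.*

Indeed, the remaining vectors $u$ form a semialgebraic set with empty interior in $X$.

We will also need the dual description of balance, which is the simplex embedding of [9].

**Lemma 3.** *Edge weights $d$ are 1-balanced if and only if every map $\pi:\mathcal V\to\mathbb R^T$ with $\sum_t\pi_t\equiv0$ satisfies*

$$\frac12\sum_{ij\in\mathcal E}d_{ij}\,\|\pi(i)-\pi(j)\|_1\ \ge\ \sum_{t\in T}\pi_t(t). \tag{5}$$

**Proof.** As the splittings vary, the arrays $a_t(v)=\sigma_t(v)+[v=t]$ fill a polytope. Balance means that it meets the subspace of arrays independent of $t$. By separation, this holds if and only if $\min_a\langle\pi,a\rangle\le0$ for all $\pi$ with $\sum_t\pi_t\equiv0$. The minimum equals

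$$\sum_t\pi_t(t)+\sum_{ij}d_{ij}\sum_t\min\{\pi_t(i),\pi_t(j)\},$$

and the inner sum is $-\frac12\|\pi(i)-\pi(j)\|_1$. $\square$

## 4. Non-Convex Forms

The saving comes from the following way of making several copies of a vector agree.

**Lemma 4.** *Let $v_1,\dots,v_\ell$ be a cycle with edges $e_j=v_{j-1}v_j$, where $v_0=v_\ell$. Agent $v_j$ holds $(a^j,b^j)\in\mathbb R^\kappa\times\mathbb R^\kappa$. Edge $e_p$ carries $y^p\in\mathbb R^\kappa$, and each of its endpoints $v_j$ imposes $y^p=a^j+p\,b^j$. These equations imply*

$$\Phi:=\sum_{j<\ell}\|b^j\|^2-(\ell-1)\|b^\ell\|^2=\sum_{j<\ell}\|b^j-b^\ell\|^2. \tag{6}$$

*Together with $\Phi=0$, they are solvable in $y$ if and only if all pairs $(a^j,b^j)$ are equal.*

**Proof.** We have $b^j=y^{j+1}-y^j$ for $j<\ell$, and $(\ell-1)b^\ell=y^\ell-y^1$. Hence $\sum_{j<\ell}b^j=(\ell-1)b^\ell$, which gives (6). If $\Phi=0$, all $b^j$ are equal, and the edge equations then make all $a^j$ equal. The converse is immediate. $\square$

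Each edge carries only half of the vector. Moreover, $\Phi=0$ is a single scalar coupling constraint, so it can be distributed as in [1] at a cost independent of $\kappa$.

**Lemma 5.** *Let every block be an edge or a triangle of $\Gamma$, and let (4) hold with integer weights and integer splittings. Then*

$$\nu\le\frac1m\Big(\sum_{|h|=2}q_h+\frac32\sum_{|h|=3}q_h\Big). \tag{7}$$

*The bound is approached by forms that consist of linear equations and one quadratic equation per agent.*

**Proof.** Multiply (4) by $2\kappa$ and apply Lemma 2 to $2\kappa m$ constraints. If $h$ is an edge, place $w^h$ on it. If $h$ is a triangle, give each of its agents a private copy of $w^h$, and impose the linear equations of Lemma 4. This takes $\kappa q_h$ variables on each of the three edges.

Add the functions $\Phi$ of all triangles. The result has the form $\sum_v\phi_v$, where $\phi_v$ is a quadratic function of the variables of agent $v$. By (6), it vanishes if and only if all copies agree in every triangle.

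Finally, orient a spanning tree and put one scalar on each of its edges. Agent $v$ requires that $\phi_v$ equal the net outflow at $v$. These equations are solvable if and only if $\sum_v\phi_v=0$. The total size is $2\kappa$ times the bracket in (7), plus $N-1$. Let $\kappa\to\infty$. $\square$

In this form, all auxiliary variables are polynomial functions of $u\in X$. For continuous $g^i$, the reformulation therefore has the same local minimizers in $x$ as problem (1).

Let us now choose the network. The *mesh* $M_{k,n}$ has as vertices the nonnegative integer vectors in $\mathbb R^k$ with coordinate sum $n$. Two vertices are adjacent if they differ by some $\mathbf e_i-\mathbf e_j$. The participants are the corners $n\mathbf e_t$.

**Theorem 2.** *On $M_{k,n}$ we have $\beta=(k-1)n$. If $k\ge3$ and $n=3s+1$ with $s\ge1$, then*

$$\nu\le(k-1)n-\frac{(k-2)s}{2}. \tag{8}$$

**Proof.** The $k-1$ sides that leave one corner form a tree with $(k-1)n$ edges, so $\beta\le(k-1)n$. The opposite inequality is (5) for $\pi_t(v)=v_t-n/k$.

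To prove (8), we construct weighted blocks, a reference splitting $\sigma_0$ and splittings $\sigma_t$ such that

$$\sigma_t(v)-\sigma_0(v)=2\,[v\text{ is middle}]-k(k-1)s\,[v=n\mathbf e_t]. \tag{9}$$

Here a vertex is *middle* if it has exactly two nonzero coordinates and both lie in $(s,2s]$. Equation (9) is (4) with $m=k(k-1)s$. Write $\chi(a)=[a>s]$.

*Blocks in the two-dimensional faces.* Fix three indices $i,j,l$. A *cell* is an integer vector $\omega$ that is positive at these indices, zero elsewhere, and has sum $n+1$. Its vertices $\omega-\mathbf e_i$, $\omega-\mathbf e_j$, $\omega-\mathbf e_l$ form a triangle.

Call the cell an *$i$-corner* if $\omega_i>2s$, in which case $\omega_j,\omega_l\le s$. Define $j$-corners and $l$-corners likewise, and call all other cells *central*. A central cell is one block of weight $2$. An $i$-corner contributes two blocks of weight $1$, namely the edges joining $\omega-\mathbf e_i$ to its other two vertices.

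Under $\sigma_0$, a cell gives the amount $|\chi(\omega_j)-\chi(\omega_l)|$ to $\omega-\mathbf e_i$, and symmetrically to its other vertices. The three values of $\chi$ are not all equal, since the coordinates sum to $3s+2$. So the amounts add up to $2$. In an $i$-corner they are $0,1,1$, which is a valid splitting of its two edges.

Under $\sigma_t$, a cell with $t\in\{i,j,l\}$ that is central or a $t$-corner gives all its weight to $\omega-\mathbf e_t$. On all other cells, $\sigma_t$ agrees with $\sigma_0$.

Consider a face $\{t,j,l\}$ and a vertex $v$ in it. The table lists the cells of this face that contain $v$, and the amounts they give to $v$.

| Cell | Exists if | Under $\sigma_0$ | Under $\sigma_t$ |
|---|---|---|---|
| $v+\mathbf e_t$ | $v_j,v_l>0$ | $\lvert\chi(v_j)-\chi(v_l)\rvert$ | $2-[v_j>2s]-[v_l>2s]$ |
| $v+\mathbf e_j$ | $v_t,v_l>0$ | $\lvert\chi(v_t)-\chi(v_l)\rvert$ | $[v_l>2s]$ |
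| $v+\mathbf e_l$ | $v_t,v_j>0$ | $\lvert\chi(v_t)-\chi(v_j)\rvert$ | $[v_j>2s]$ |

If $v$ has three positive coordinates, both columns sum to $2$, because the coordinates sum to $3s+1$. If it has exactly two positive coordinates $a$ and $b$, only one cell exists, and $|\chi(a)-\chi(b)|=[a>2s]+[b>2s]$.

Summing over all faces, the cells contribute the following to $\sigma_t(v)-\sigma_0(v)$:

- $2\,[v\text{ is middle}]$, if $v$ has exactly two positive coordinates and $v_t=0$;
- $-(k-2)[v_t>2s]$, if $v$ has exactly two positive coordinates and $v_t>0$;
- zero otherwise.

*Blocks on the sides.* For $0\le p<n$, put

$$b_p=2\,[s<p\le2s]+(k-2)\,[p>2s],$$

and for $1\le p\le n$ put $a_p=b_0+\dots+b_{p-1}$. Thus $a_1=0$ and $a_n=ks$.

For each ordered pair $(t,j)$ of distinct indices, let $v^p=p\,\mathbf e_t+(n-p)\mathbf e_j$, and add the blocks $\{v^{p-1},v^p\}$ with weights $a_p$. The splitting $\sigma_t$ gives this weight to $v^{p-1}$. All other splittings, including $\sigma_0$, give it to $v^p$.

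These blocks add $b_p$ to $\sigma_t(v^p)-\sigma_0(v^p)$ for $p<n$, and they add $-ks$ at $v^n=n\mathbf e_t$. Since there are $k-1$ choices of $j$, we obtain (9).

*The cost.* Each face has $\binom n2$ cells. Of these, $3\binom{s+1}2$ are corners and $3s^2$ are central, so the face contributes $3s(s+1)+9s^2$ to the bracket in (7). Each ordered pair contributes

$$\sum_pa_p=\sum_pb_p(n-p)=sn+(k-2)\binom{s+1}2.$$

The bracket therefore equals

$$\binom k3(12s^2+3s)+k(k-1)\Big(sn+(k-2)\binom{s+1}2\Big)=m\Big(n+(k-2)\Big(\frac{5s}2+1\Big)\Big).$$

Lemma 5 gives (8). $\square$

**Example 1.** The effect is already visible on $M_{3,2}$. This network has participants $1,2,3$ and mutually adjacent relays $12,23,31$, where relay $ij$ is joined to $i$ and $j$. Let $m=4\kappa$. For a vector with halves $(a,b)$, put $P_1(a,b)=a$, $P_2(a,b)=b$ and $P_3(a,b)=-a-b$.

Relay $ij$ shares $P_ju^i$ with participant $i$ and $P_iu^j$ with participant $j$. It forms $w^{ij}=P_ju^i-P_iu^j$. Then

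$$w^{12}-w^{23}=P_2(u^1+u^2+u^3),$$

and cyclically. So the zero-sum constraint is equivalent to $w^{12}=w^{23}=w^{31}$.

Lemma 4 enforces this with $3\kappa$ variables, and two more distribute $\Phi=0$. The total size is $15\kappa+2$, while every convex or regular form needs $16\kappa$. For $m=12$ these numbers are $47$ and $48$.

## 5. Lower Bounds for Non-Convex Forms

We begin with a cut-and-paste argument combined with a dimension count.

**Lemma 6.** *Let $\mathcal V$ be partitioned into parts, $p$ of which meet $T$. In any semialgebraic form, the edges between different parts have total width at least $(p-1)m$.*

**Proof.** Choose one participant in each of the $p$ parts. Let $X'\subset X$ consist of the vectors supported on these participants, so that $\dim X'=(p-1)m$.

Suppose that two feasible points over $u,u'\in X'$ agree on all edges between parts. Replace the variables inside one part by those of the second point. The result is again feasible, so its sum is zero, and $u^t=u'^t$ for the chosen participant $t$ of that part. Hence $u=u'$.

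Thus $X'$ is the image of a semialgebraic function of the variables on the edges between parts. Such a function does not increase dimension. $\square$

**Corollary 2.** *If $T=\mathcal V$, then $\nu(m)=(N-1)m$. In this case the form of [1], restricted to a spanning tree, is optimal among all semialgebraic forms.*

We will use the following rounding theorem of Karger, Klein, Stein, Thorup and Young [14] and of Cheung, Cunningham and Tang [15].

> Let a graph have weights $d\ge0$ and three terminals. Let $\rho$ map its vertices to the standard simplex in $\mathbb R^3$, with $\rho(t)=\mathbf e_t$ at the terminals. Then some partition into three parts, each containing one terminal, cuts edges of total weight at most $\frac{12}{11}\cdot\frac12\sum_{ij}d_{ij}\|\rho(i)-\rho(j)\|_1$.

**Theorem 3.** *Let $\gamma_k$ be the supremum of $\beta/\nu$ over all networks with $k\ge3$ participants. Then*

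$$\frac{6(k-1)}{5k-4}\le\gamma_k\le2-\frac2k,\qquad\text{and}\qquad\gamma_3=\frac{12}{11}.$$

**Proof.** The lower bound is Theorem 2 with $s\to\infty$. For $k=3$ it equals $12/11$.

For the upper bounds, let $d$ be the widths of a semialgebraic form divided by $m$. For a function $\varphi$ on $\mathcal V$, put

$$E(\varphi)=\sum_{ij}d_{ij}|\varphi(i)-\varphi(j)|,\qquad\operatorname{osc}\varphi=\max_T\varphi-\min_T\varphi.$$

Applying Lemma 6 to the level sets of $\varphi$ and integrating gives

$$E(\varphi)\ge\operatorname{osc}\varphi. \tag{10}$$

Take $\pi$ as in Lemma 3, and put $D=\sum_t\pi_t(t)$. We may assume $D>0$. If $\sum_tE(\pi_t)\ge2D/\gamma$ for all such $\pi$, then $\gamma d$ is 1-balanced, and hence $\beta\le\gamma\nu$. Note that

$$\sum_{t\in T}\ \sum_{j\in T\setminus\{t\}}\pi_t(j)=-D. \tag{11}$$

The oscillation of $\pi_t$ is at least $\pi_t(t)$ minus the average of $\pi_t$ over the other participants. By (10) and (11), $\sum_tE(\pi_t)\ge kD/(k-1)$. This proves $\gamma_k\le2-2/k$.

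Now let $k=3$. The rounding theorem does not apply directly, since $\pi$ need not place the participants at the corners of a simplex. Put

$$\mu_t=\max_{j\in T\setminus\{t\}}\pi_t(j),\qquad\tau=-\sum_t\mu_t.$$

By (11), $\tau\le D/2$. The smaller value of $\pi_t$ at the two other participants equals $\sum_{j\in T\setminus\{t\}}\pi_t(j)-\mu_t$. Using (11) again,

$$\sum_t\operatorname{osc}\pi_t\ge2D-\tau. \tag{12}$$

If $\tau\le0$, then (10) and (12) finish the proof. So let $\tau>0$.

Put $\xi_t=(\pi_t-\mu_t)/\tau$, so that $\sum_t\xi_t\equiv1$. At participant $t$ we have $\xi_j\le0$ for $j\ne t$, and therefore $\xi_t\ge1$. Let $c_t$ be $\xi_t$ truncated to $[0,1]$. Both $c_t$ and $\xi_t-c_t$ are nondecreasing functions of $\xi_t$, so

$$E(\xi_t)=E(c_t)+E(\xi_t-c_t)\ge E(c_t)+\operatorname{osc}\xi_t-1. \tag{13}$$

Next, define a map $\rho$ from the plane $\sum_t\xi_t=1$ to the simplex. On the simplex, put $\rho(\xi)=\xi$. On the half-plane $\xi_t\le0$, with $j,l$ the other two indices, put

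$$\rho_t=0,\qquad\rho_j=\frac{1+c_j-c_l}2,\qquad\rho_l=\frac{1+c_l-c_j}2.$$

These four convex regions cover the plane, and the definitions agree on their overlaps. Within each region,

$$\|\rho(\xi)-\rho(\xi')\|_1\le\|c(\xi)-c(\xi')\|_1.$$

Every $c_t$ is monotone along a segment. Splitting a segment at the region boundaries therefore extends this inequality to all pairs $\xi,\xi'$.

The map $v\mapsto\rho(\xi(v))$ sends participant $t$ to $\mathbf e_t$. By Lemma 6, every partition that separates the three participants cuts weight at least $2$. The rounding theorem then gives

$$\sum_tE(c_t)\ge\sum_tE(\rho_t\circ\xi)\ge\frac{11}3.$$

Combining this with (12) and (13), we obtain

$$\sum_tE(\pi_t)\ge\frac{11}3\tau+(2D-\tau)-3\tau=2D-\frac\tau3\ge\frac{11}6D.$$

Hence $\gamma_3\le12/11$. $\square$

**Example 2.** Let us return to Example 1. Let $O$ be the total width of the six edges at the participants, and $I$ that of the three edges between relays. Isolating each participant gives $O\ge3m$. The partition $\{1,12,31\},\{2,23\},\{3\}$ and its five images under permutations of the participants together give $3O+4I\ge12m$. Hence $O+I\ge15m/4$. On this network $\nu=15/4$ exactly, whereas $\beta=4$.

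## 6. General Coupling Subspaces

When the ranges of the $g^i$ are known to lie in given subspaces, a form may use this knowledge. This leads to problem (1) with a general subspace $X$. The next theorem limits the gain in that setting. Its idea is that the optimality conditions of a penalty function need two variables, one primal and one dual, for each original edge variable.

**Theorem 4.** *Fix $\Gamma$, the dimensions $m_i$ and an integer $p\ge1$.*

1. *If a $p$-dimensional subspace $X$ has a semialgebraic form with widths $d$, then $X$ is a limit of $p$-dimensional subspaces that have linear forms with widths $2d$.*
2. *For every $X$ outside a null set of the Grassmannian, a semialgebraic form of $X$ with widths $d$ implies a linear form of $X$ itself with widths $2d$.*
3. *For each $\gamma<2$ there are $\Gamma$, $m_i$ and $p$ such that, for almost every $X$, all convex and all regular forms are more than $\gamma$ times as large as some semialgebraic form.*

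**Proof.** 1. Choose a semialgebraic selection $u\mapsto y(u)$ in (3). Choose a point of $X$ near which the selection is analytic and every map $u\mapsto z^i(u)$ has constant rank. Translate this point and its value of $y$ to the origin.

By the constant rank theorem, $u\mapsto z^i(u)$ maps a small neighborhood onto a submanifold contained in $Z_i$. Near the origin, this submanifold is the zero set of an analytic semialgebraic function $\phi_i\ge0$. Put $\phi(u,y)=\sum_i\phi_i(z^i)$. Every zero of $\phi$ near the origin has $u\in X$, and $(u,y(u))$ is a zero for all small $u\in X$.

Split the coordinates of $u$ as $(\xi,\eta)$, with $\xi\in\mathbb R^p$, so that $X$ is a graph $\eta=A\xi$. Write $\zeta=(\eta,y)$. Take a small closed ball $B$ of radius $R$ about $\zeta=0$. Then take a closed cube $W$ about $\xi=0$ so small that, for each $\xi\in W$, the function $\phi(\xi,\cdot)$ has a zero with $\|\zeta\|\le R/4$.

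For $\varepsilon>0$ and $\|b\|<R/4$, let $\zeta_{\varepsilon,b}(\xi)$ be the lexicographically first minimizer over $B$ of

$$\phi(\xi,\zeta)+\varepsilon\|\zeta-b\|^2.$$

The minimum is less than $\varepsilon R^2/4$. Hence the minimizer is interior to $B$ and satisfies

$$\nabla_\zeta\phi+2\varepsilon\zeta=2\varepsilon b. \tag{14}$$

Also $\phi<\varepsilon R^2/4$ at the minimizer. By compactness, the function $\psi_{\varepsilon,b}(\xi)=\eta_{\varepsilon,b}(\xi)-A\xi$ tends to zero as $\varepsilon\to0$, uniformly in $\xi$ and $b$.

By Sard's theorem applied to (14), and Fubini's theorem, we can choose $b=b(\varepsilon)$ so that $H=\nabla^2_{\zeta\zeta}\phi+2\varepsilon I$ is invertible at the minimizer for almost every $\xi$.

The family $\psi_{\varepsilon,b}$ is semialgebraic. On lines parallel to the axes, its components therefore have a uniformly bounded number of intervals of monotonicity. Consequently,

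$$\int_W\|D\psi_{\varepsilon,b}\|\,d\xi\le\text{const}\cdot\sup_W\|\psi_{\varepsilon,b}\|\to0.$$

So there are interior points $\xi_\varepsilon$ at which $\zeta_{\varepsilon,b}$ is differentiable, $H$ is invertible, and $D\psi_{\varepsilon,b}(\xi_\varepsilon)\to0$.

Differentiating (14) at $\xi_\varepsilon$ gives the linear system

$$\nabla^2_{\zeta\xi}\phi\,\dot\xi+H\dot\zeta=0. \tag{15}$$

Its solution set projects onto the graph of $A+D\psi_{\varepsilon,b}(\xi_\varepsilon)$, and this graph tends to $X$.

It remains to distribute (15). A row that corresponds to a coordinate of $u^i$ involves only $\dot z^i$. The rows that correspond to $y^e$, with $e=ij$, have the form $K\dot z^i+K'\dot z^j=0$. Replace them by $K\dot z^i=\lambda^e$ and $K'\dot z^j=-\lambda^e$, with a new edge variable $\lambda^e\in\mathbb R^{d_e}$. This is a linear form with widths $2d$.

2. The subspaces that have a linear form with widths $2d$ make up a semialgebraic subset $\mathcal L_d$ of the Grassmannian. The set $\overline{\mathcal L_d}\setminus\mathcal L_d$ is null. Remove these sets for all of the countably many $d$, and apply statement 1.

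3. Let $\Gamma$ be a cycle, and let $m_i=p=2\kappa$. For almost every $X$, each projection $X\to\mathbb R^{m_i}$ is bijective. Local changes of coordinates then turn $X$ into $\{u^1=\dots=u^N\}$. Lemma 4, with $\Phi=0$ distributed on a spanning tree, gives a form of size $N\kappa+N-1$.

By Lemma 1, it suffices to compare with linear forms. In a linear form, choose a linear selection $y(u)$ and shrink each $Z_i$ to the image of $X$ under $u\mapsto z^i(u)$. This is still a form, and each endpoint $i$ of an edge $e$ now prescribes $y^e$ as a linear function of $u^i$. Thus $X$ is cut out of $\mathbb R^{Np}$ by $\sum_ed_e$ equations, which forces $\sum_ed_e\ge2\kappa(N-1)$. The ratio of the two sizes tends to $2$ as $N,\kappa\to\infty$. $\square$

## 7. Conclusions

When all agents take part in a zero-sum constraint, the Laplacian reformulation on a spanning tree has the least possible number of communication variables. With relays, the best convex form is given by the bidirected cut relaxation, and one quadratic equation per agent can improve on it. The supremum of the gain is $12/11$ for three participants. For almost every general coupling subspace the gain is at most $2$, and this bound is sharp.

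The saving has a price. By Corollary 1, every smooth semialgebraic form that achieves it violates the usual constraint qualifications over almost every feasible $u$. The standard convergence theory of Newton's method therefore does not apply to it, and we claim no faster algorithm.

We have not determined $\gamma_k$ for $k\ge4$. The recent multiway cut instances of [19] are natural candidates for improving our lower bound. We also do not know whether the bound of Lemma 6 determines $\nu$ on every network, or whether the null set in Theorem 4 can be removed.
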